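# The scales at which a Carnot–Carathéodory geodesic can bend

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a given point of a length minimizer, consider the dyadic scales at which the curve is not close to a horizontal line. We characterize, up to bounded distance, the sets of scales that arise in this way: they are the sets satisfying a one-sided lacunarity condition of finite order. The condition is necessary in every Carnot–Carathéodory space, and every set satisfying it is realized in a Carnot group.

## 1. Introduction

Let $X_1,\dots,X_r$, $r\ge2$, be smooth, linearly independent, bracket-generating vector fields on a connected manifold $M$. A Lipschitz curve $\gamma$ is *horizontal* if $\dot\gamma=\sum_ih_iX_i(\gamma)$ a.e. for a bounded *control* $h$, and its length is then $\int|h|$. The infimum of the lengths of horizontal curves joining two points is a distance $d$, and $(M,d)$ is a *Carnot–Carathéodory space*. Length minimizers will always be parametrized by arclength, so that $|h|=1$.

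Minimizers have no corners [9, 6], and their sufficiently iterated tangents are lines [7]. Their controls have Besov regularity [11, 8], which bounds the dimension of the set of non-differentiability times. On the other hand, minimizers need not be smooth [4, 14], and their controls can have arbitrarily small Hölder exponents [2, 3]. Le Donne and Lokutsievskiy [8] report an example of Wang and Zelenko with discontinuous velocity, and announce one that is not differentiable.

Monti, Pigati and Vittone [12] proved that a minimizer has a tangent line at every interior time $t$. In terms of the control, $h(t+\eta_i\,\cdot)$ converges in $L^2_{loc}$ to a constant along *some* sequence $\eta_i\downarrow0$. Their argument does not say which scales have to be avoided. We ask what the set of these scales can look like, a question that we have not found in the literature.

For a compact interval $J$, let $h_J$ be the mean of $h$ on $J$, and define the *oscillation*
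$$\operatorname{Osc}(\gamma;J):=\Big(\frac1{|J|}\int_J|h-h_J|^2\Big)^{1/2}=(1-|h_J|^2)^{1/2}.$$
It vanishes exactly when $\gamma|_J$ is a segment of a horizontal line. With $\mathbb N=\{0,1,\dots\}$, the *bending scales* at $t$ are
$$B_\varepsilon(\gamma;t):=\{a\in\mathbb N:\ \operatorname{Osc}(\gamma;[t-2^{-a},t+2^{-a}])\ge\varepsilon\},$$
where only intervals contained in the domain of $\gamma$ are considered.

**Definition 1.1.** A *ladder of length $k$* in $B\subseteq\mathbb N$ is a sequence $n_0>n_1>\dots>n_k$ in $B$ such that
$$n_0-n_{i+1}\ge2(n_0-n_i)\qquad\text{for }0\le i<k.$$
The *order* of $B$ is the supremum of the lengths of its ladders.

Finite order is a one-sided relative of the finite-order lacunarity of Sjögren and Sjölin [15]. Our two main results show that it answers the question.

**Theorem 1.2.** *Let $\gamma$ be a length minimizer in a Carnot–Carathéodory space. For every interior time $t$ and every $\varepsilon>0$, the set $B_\varepsilon(\gamma;t)$ has finite order. In a Carnot group, the order is bounded in terms of $\varepsilon$, the rank and the step.*

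**Theorem 1.3.** *For every $k\in\mathbb N$ there are a free Carnot group $G$ of step $2^{11(k+1)}$ and constants $c,C>0$ with the following property. For every nonempty $B\subseteq\mathbb N$ of order at most $k$ there is a curve $\gamma:\mathbb R\to G$, minimizing on all compact intervals, such that*
$$\operatorname{Osc}(\gamma;[-2^{-a},2^{-a}])\ \begin{cases}\ \ge c&\text{for all }a\in B,\\ \ \le C\,2^{-\operatorname{dist}(a,B)/2}&\text{for all }a\in\mathbb N.\end{cases}$$

The condition is not one of size. A minimizer can bend at all the scales $a=2^n+2^j$, $j<n$. No minimizer can bend by a fixed amount at all the scales $a=2^n-2^j$, because $2^n-1,2^n-2,2^n-4,\dots$ is a ladder. Still, the theorems determine how numerous the bending scales can be.

**Corollary 1.4.** *Let $\gamma$ and $t$ be as in Theorem 1.2.*

1. *For every $\varepsilon>0$ there is $k$ such that $\#(B_\varepsilon(\gamma;t)\cap[0,n])=O((\log n)^k)$. No exponent $k$ works for all Carnot groups and all $\varepsilon$.*
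2. *There is a set $E\subset\mathbb N$ of density zero such that every blow-up of $\gamma$ at $t$ along scales $2^{-a}$, $a\notin E$, is a horizontal line.*

The excess of [12] measures the distance of $h$ from a hyperplane and is at most the oscillation. Hence Theorem 1.2 holds for the excess as well. We do not prove Theorem 1.3 for the excess, nor in a fixed rank: the rank of our groups grows with $k$.

Theorem 1.2 rests on a shortening lemma for long products in nilpotent groups, proved in Section 2. It uses the commutator corrections of [9, 6, 12]. It also iterates, in subquotients that need not be stratified, an alternative from [7]: either a curve stays near a hyperplane, or central errors are cheap to correct.

Theorem 1.3 is proved by induction on $k$. In Section 3 we concatenate small copies of the curves already constructed. We then add coordinates that write down, in binary, the state which the concatenation should have between consecutive copies. In Section 4 we show that a shorter competitor has to reproduce these digits, and hence cannot gain on the individual copies. Squared constraints go back to Liu and Sussmann [10]. Their combination with iterated primitives, a peak estimate and integration by parts appears in the work of Cavallucci, Le Donne and Nicolussi Golo [3]; our Lemma 4.2 and the end of Section 4 use the same mechanism. The proofs are completed in Section 5.

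## 2. Sets of finite order and a shortening lemma

**Lemma 2.1.** *Let $B$ have order at most $k$.*

1. *If $0\in B$ and $k\ge1$, each set $B\cap[(3/2)^j,(3/2)^{j+1})$, $j\in\mathbb N$, has order at most $k-1$.*
2. *Every interval of length $n\ge2$ contains at most $C_k(\log n)^k$ elements of $B$.*

*Proof.* A ladder $n_0>\dots>n_l$ in one of the sets in (1) has $n_0\le2n_l$, so it can be extended by $0$. For (2), intersect $B$ with the interval, translate its minimum to $0$, and use (1) and induction. A set of order $0$ has at most one element. ∎

Let $\mathbb F_s$ be the free Carnot group of step $s$ over $\mathbb R^r$, with dilations $\delta_\rho$, and let $\|g\|$ be the distance of $g$ from the identity. Two controls have the same end-point in $\mathbb F_s$ exactly when their iterated integrals of order at most $s$ agree. We use the following estimate of [13]: where brackets of length at most $s$ span the tangent space, locally
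$$d(x,y)\le C|x-y|^{1/s}.\tag{2.1}$$

**Lemma 2.2.** *Let $\gamma$ be a minimizer, and suppose that brackets of length at most $s$ span $T_{\gamma(t)}M$. For short intervals $J\ni t$, the end-point $g_J\in\mathbb F_s$ of the control $h|_J$ satisfies*
$$\|g_J\|\ge|J|-C|J|^{1+1/s}.$$
*In a Carnot group of step $s$ one has $\|g_J\|=|J|$ for all $J$.*

*Proof.* Take a control of length $\|g_J\|\le|J|$ with end-point $g_J$, and apply it in $M$ from $\gamma(\min J)$. By Taylor expansion in iterated integrals, it ends within Euclidean distance $C|J|^{s+1}$ of $\gamma(\max J)$. In a Carnot group of step $s$ it ends exactly there. Now use (2.1) and minimality. ∎

In the next lemma a nilpotent Lie algebra is regarded as a group under the Baker–Campbell–Hausdorff product.

**Lemma 2.3 (Shortening).** *For every $n$ there is an integer $K$ with the following property. Let $\mathfrak a$ be a nilpotent Lie algebra of dimension at most $n$, with a Euclidean norm such that $|[u,v]|\le|u||v|$. Let $2\le T_0<\dots<T_K$ be integers with $T_{i+1}\ge T_i^K$. Let $u_t\in\mathfrak a$, for integers $-T_K\le t<T_K$, satisfy $|u_t|\le T_0$.*

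*Then, for some $1\le i\le K$, the ordered product $\prod_tu_t$ can be modified as follows without changing its value:*

- *the factors with $-T_i\le t<T_i$ are replaced by a single factor $X$ with $|X|\le2T_{i-1}T_i$;*
- *at most $K$ new factors, each of norm at most $T_{i-1}$, are inserted.*

*Proof.* A product of $l$ factors of norm at most $T\ge1$ has norm at most $C(lT)^n$. If the bracket is changed by $\beta$, within nilpotent brackets of norm at most $1$, the product changes by at most $C\beta(lT)^n$. Both facts follow from the Baker–Campbell–Hausdorff formula for $l$ factors.

Choose an orthonormal basis $e_1,\dots,e_n$ that is *triangular*, meaning that $[e_a,e_b]\in\operatorname{span}\{e_c:c>\max(a,b)\}$. Let $j$ be the least integer such that $e_{j+1},\dots,e_n$ are central. We use lexicographic induction on $(n,j)$. If $j=0$, take $i=1$ and let $X$ be the sum of the replaced factors.

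Let $j>0$, and let $K$ work for all earlier pairs. We prove the statement with a sufficiently large $K'\ge3K+2$ in place of $K$. Put $Y:=e_j$ and $\beta:=\|\operatorname{ad}Y\|>0$. The map $\operatorname{ad}Y$ has central values, so it vanishes on $[\mathfrak a,\mathfrak a]$ by the Jacobi identity. Moreover,
$$(\theta Y)\cdot w\cdot(-\theta Y)=w+\theta[Y,w].\tag{2.2}$$
Call *outer* a product of consecutive factors $u_t$ whose indices are all $\ge T_K$ or all $<-T_K$.

*Case 1: $\beta\le1/T_{K+1}$.* The triangular Lie brackets of norm at most $1$ for which $e_{j+1},\dots,e_n$ are central form a compact semialgebraic set. By the Łojasiewicz inequality [1, §2.6], this set contains a bracket, within $C\beta^c$ of ours, for which $e_j$ is central too. Apply the inductive hypothesis to that bracket and to $T_0,\dots,T_K$. For the original bracket, the old and new products over $[-T_K,T_K)$ differ by a factor of norm at most $C\beta^cT_K^C\le1$. One more insertion removes it.

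*Case 2: some outer product $w$ has $|[Y,w]|\ge T_{K+1}$.* Put $Z:=[Y,w]$. Apply the inductive hypothesis to $\mathfrak a/\mathbb RZ$ and $T_0,\dots,T_K$, and lift the new factors to $Z^\perp$. The product changes by $\theta Z$, where $|\theta Z|\le T_K^C$, so that $|\theta|\le1$. The factors of $w$ have not been touched. By (2.2), inserting $-\theta Y$ before them and $\theta Y$ after them restores the value.

*Case 3: neither of the above holds.* Let $e$ be a unit vector with $|[Y,e]|=\beta$, and put $\phi:=\langle e,\cdot\rangle$. Then $\beta|\phi(u)|\le|[Y,u]|$ for all $u$. Hence $\phi$ is a homomorphism, and $|\phi|\le T_{K+1}^2$ on outer products. It follows that $|\phi|\le4T_{K+1}^2$ on all products of consecutive factors. Set
$$c_t:=\phi\Big(\prod_{t'<t}u_{t'}\Big)e,\qquad u_t':=c_t\,u_t\,c_{t+1}^{-1}\in\ker\phi .$$
Both have norm at most $T_{K+2}$. Apply the inductive hypothesis to $\ker\phi$, the factors $u_t'$ and $T_{K+2},\dots,T_{2K+2}$.

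In terms of the $u_t$, an insertion $v$ at position $t$ becomes the three factors $c_t^{-1},v,c_t$. The factor $X$ becomes $c_{-T_i}^{-1},X,c_{T_i}$. Since $T_{i-1}\ge T_{K+2}$, the required bounds hold. ∎

## 3. Detours and cascades

In this section and the next, curves are Lipschitz curves in a Euclidean space. Their velocities are the controls of their lifts to free Carnot groups. The induction requires a form of minimality that refers only to quantities which are constant along the straight parts of a curve.

**Definition 3.1 (System).** Fix a unit vector $e\in\mathbb R^r$ and an integer $s\ge1$. A *system of weight $s$* consists of the following data, to be integrated along curves $\sigma$.

(a) Finitely many *chains*. A chain is a finite list of real variables with
$$dq_1=\alpha(d\sigma),\qquad dq_{j+1}=q_j\,\xi(d\sigma),$$
where $\alpha,\xi$ are linear forms and $\alpha(e)=0$. The weight of $q_j$ is $j$. We write $q$ for the vector of all chain variables.

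(b) Finitely many *alphabets*. An alphabet is a finite set of *letters*, that is, of forms $Q(q)\,\xi(d\sigma)$ with $\xi$ linear and $Q$ a monomial having at least two factors. The weight of such a letter is one plus the weight of $Q$. For each chain variable $q_j$ there must be a letter $q_j^2\,\xi(d\sigma)$, of weight at most $s$, with $\xi(e)>0$.

A word is *admissible* if all its letters belong to one alphabet. Let $\mathcal T_s$ be the algebra whose basis is the set of admissible words of weight at most $s$. The product of two words is their concatenation if this is in the basis, and zero otherwise. Let $z\in\mathcal T_s$ evolve by
$$dz=z\sum_{E=Q\xi}Q(q)\,\xi(d\sigma)\,E,$$
where the sum is over all letters. A *state* is a pair $(q,z)$ in which $z$ has constant term $1$, and curves *steer* states to states.

Starting from $o:=(0,1)$, the coefficient of a word in $z$ is the iterated integral of its letters. The final value of $z$ is the *record* of the curve. It can be computed in $\mathcal T_{s'}$ for any $s'$.

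**Remark 3.2.** Motion with velocity $e$ fixes every state $(0,z)$, and reversing a curve undoes its effect. Steering commutes with left multiplication of $z$. Dilating a curve by $\rho$ multiplies the coordinates of weight $j$ by $\rho^j$. Finally, by the shuffle formula, a product of iterated integrals over one alphabet is a sum of iterated integrals over that alphabet, and the weights add.

**Lemma 3.3.** *The state to which a curve steers $o$ depends only on its end-point in $\mathbb F_s$. Suppose that a state is reachable from $o$ and that its coordinates of weight $j$ are at most $\rho^j$ in absolute value, for all $j\ge1$. Then it is reachable by a curve of length at most $C\rho$.*

*Proof.* The vector fields of the system lower the weight of a polynomial by one. They therefore define a unipotent representation of $\mathbb F_s$ on the dual of the space of polynomials of weight at most $s$. Evaluation embeds the state space in this dual, and the reachable set is an orbit.

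Orbits of unipotent representations of connected nilpotent Lie groups are closed, by the Chevalley–Rosenlicht theorem [5, §3.1]. So the reachable states with coordinates at most $1$ form a compact subset of the orbit, and they are covered by the image of a ball of $\mathbb F_s$. The general case follows by dilation. ∎

**Definition 3.4 (Detour).** The *surplus* of a curve is
$$\mathcal S(\sigma):=\int\big(|\dot\sigma|-\langle e,\dot\sigma\rangle\big).$$
A unit-speed curve $\gamma:\mathbb R\to\mathbb R^r$ is a *detour* if $\dot\gamma=e$ outside $[0,1]$, it steers $o$ to a state $(0,g)$, and it has least surplus among the curves steering $o$ to that state.

The lift of a detour to $\mathbb F_s$ is minimizing on every compact interval. Indeed, a competitor on an interval containing $[0,1]$ has the same displacement and, by Lemma 3.3, the same final state.

**Definition 3.5 (Dyadic family).** Consider a family of curves, each with an integer *height* $\mathsf h\ge1$. It is *dyadic* if for every $s'$ there are an integer $H$ and finitely many homogeneous elements $C_i\in\mathcal T_{s'}$ of positive weight such that the record of each curve is
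$$1+\sum_i\theta_iC_i,\qquad\theta_i\in2^{-H\mathsf h}\mathbb Z\cap[0,1].$$

**Remark 3.6.** Let $g_n=1+\sum_i\theta_{n,i}C_i$ with $\theta_{n,i}\in2^{-H}\mathbb Z\cap[0,\rho_n]$. Expanding a finite product of the $g_n$ gives a combination of the elements $C_{i_1}\cdots C_{i_j}$, $j\le s'$, with coefficients in $2^{-s'H}\mathbb Z\cap[0,(\sum\rho_n)^j]$.

**Proposition 3.7.** *For every $k\in\mathbb N$ there are a system of weight $2^{11(k+1)}$, constants $c,C>0$, and a detour $\gamma_B$ for each $B\subseteq\mathbb N$ of order at most $k$ with $0\in B$, such that:*

- *(i) $\operatorname{Osc}(\gamma_B;[0,2^{-a}])\ge c$ for $a\in B$;*
- *(ii) $\int_0^\eta|\dot\gamma_B-e|^2\le C\sum_{b\in B}\min(2^{-b},2^b\eta^2)$ for $\eta>0$;*
- *(iii) the $\gamma_B$ with $B$ finite form a dyadic family, with heights $1+\max B$.*

We now construct the curves for the inductive step. Assume the proposition for $k-1$, with an *old* system of weight $s$ on $\mathbb R^r$. For $k=0$, take $r=s=1$ and the empty system, and allow only the empty cascade below.

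**The cascade.** Let $A\ge3$ be a large integer, to be fixed shortly. A *cascade* is a sequence $(b_n,B_n)_{n\ge1}$, possibly finite or empty, in which the $b_n$ are integers, each $B_n$ is a set covered by the inductive hypothesis, and
$$b_1\ge A,\qquad b_{n+1}\ge Ab_n,\qquad\max B_n\le b_n/2 .$$
Put $R_n:=2^{-b_n}$. Let $\pi:\mathbb R\to\mathbb R^r$ have velocity $\dot\gamma_{B_n}((t-R_n^2)/R_n)$ on the *block* $[R_n^2,R_n^2+R_n]$, and velocity $e$ outside the blocks. Block $n+1$ precedes block $n$.

Let $g_n\in\mathcal T_s$ be the record of block $n$, and let $(0,z_n)$ be the state of $\pi$ at its end. Then $z_n=z_{n+1}g_n$ and $z_n\to1$; past the last index of a finite cascade we set $z_n=1$. By (iii) and Remark 3.6,
$$z_n^{-1}-z_{n+1}^{-1}=(1-g_n)g_{n-1}\cdots g_1z_1^{-1}=\sum_{i=1}^l\theta_{n,i}D_i,\qquad\theta_{n,i}\in2^{-Hb_n}\mathbb Z\cap[0,R_n].\tag{3.1}$$
Here the $D_i$ are the elements $-C_{i_1}\cdots C_{i_j}z_1^{-1}$, which do not depend on $n$. The integers $l,H$ and a bound for the $D_i$ depend only on the old family. Write
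$$\theta_{n,i}=\sum_{a=b_n}^{Hb_n}\omega_{i,a}2^{-a},\qquad\omega_{i,a}\in\{0,1\}.$$
Put also $\omega_{0,b_n-1}:=1$ for every $n$, and let all remaining digits $\omega_{i,a}$ be zero. We take $A>H+1$, so that the ranges $[b_n-1,Hb_n]$ are disjoint.

**The tape.** Fix
$$m:=90(s+1),\qquad N\ge\max(4m+4,H)\ \text{ even},\qquad\lambda:=2^{1/(2N+1)}.$$
Let $\tau>0$ be the least number with $\sin(\tau\log\lambda)=0$. Put $I_a:=[\lambda^{-a-1},\lambda^{-a}]$ and
$$p(x):=x^N(1-x)^N=\sum_jp_jx^j,\qquad\psi(x):=x^N\sin^N(\tau\log x)=\sum_{|j|\le N}c_jx^{N+\mathrm ij\tau}.$$
The *tape functions* are the following functions on $[0,1]$, extended by zero:
$$u_\nu:=x^\nu p(x)\quad\text{for }\nu\in\{0,\dots,2N\}\cup\{N+\mathrm ij\tau:|j|\le N\},$$
$$f_i:=\sum_a\omega_{i,a}\,\psi\,\mathbf 1_{I_a}\quad\text{for }0\le i\le l.$$
A complex function stands for its real and imaginary parts. Every tape function $u$ is $C^{N-1}$ on $\mathbb R$, and
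$$|u^{(j)}|\le C\,(x(1-x))^{N-j}\quad\text{on }[0,1],\qquad j<N.\tag{3.2}$$
Also $0\le\psi\le Cu_0$ on $[0,1]$, and $\psi^{1/N}$ and $u_0^{1/N}$ are Lipschitz.

Put $w_i(x):=\int_0^xf_i^2$. By the choice of $\lambda$ we have $\int_{I_a}\psi^2=c_*2^{-a}$ with $c_*>0$. Summing (3.1) gives
$$1+c_*^{-1}\sum_{i=1}^lw_i(x)D_i=z_n^{-1}\qquad\text{for }x\in I_{b_n-1}.\tag{3.3}$$
Thus, wherever $f_0\neq0$, the tape holds the inverse of one of the $z_n$.

The numbers $\varrho_a:=\int_{I_a}\psi u_0^3$ are positive and asymptotic to a multiple of $\lambda^{-a(4N+1)}$, and $\lambda^{-(4N+1)}<1/3$. We fix $A$ so large that
$$\sum_{a'>a,\ a'\ge A-1}\varrho_{a'}\le\frac{\varrho_a}2\qquad\text{for all }a\in\mathbb N,\tag{3.4}$$
and that, with $R_0:=\infty$,
$$2R_n<x<R_{n-1}^2/2\qquad\text{for }x\in I_a,\quad b_n-1\le a\le Hb_n.\tag{3.5}$$
The first inequality in (3.5) follows from $N\ge H$.

**The new curve.** Let $\Phi$ be the vector of the $m$-th derivatives of the tape functions. For small $\varepsilon>0$ put
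$$\varphi:=\sqrt{1+\varepsilon^2|\Phi'|^2}\le2,\qquad\ell(x):=\int_0^x\varphi,\qquad\kappa:=\sqrt{1+\varepsilon^2},$$
$$\Gamma(x):=\big(x,\ \varepsilon\Phi(x),\ \varepsilon\pi(\ell(x))\big).$$
The arclength of $\Gamma$ is $\kappa\ell(x)$, and its direction outside $0\le x\le1$ is $e':=(1,0,\varepsilon e)/\kappa$. We write points of the new space as $(x,\varepsilon v,\varepsilon y)$. By (3.5), on each $I_a$ carrying a nonzero digit, $\ell(x)$ lies outside the blocks. On $I_{b_n-1}$ the old state of $\pi(\ell(x))$ is $(0,z_n)$.

**The new system** has weight $s':=2^{11}s$. Its chains are the old ones, driven by $y$, and one *tape chain* for each component $v_u$ of $v$:
$$dq_1=dv_u,\qquad dq_{j+1}=q_j\,dx\quad(1\le j\le m).$$
Along $\Gamma$ we have $q_j=u^{(m+1-j)}(x)$. For $u=u_\nu$ we denote $q_{m+1}$ and $q_m$ by $U_\nu$ and $U_\nu'$. For $u=f_i$ we denote $q_{m+1}$ by $F_i$.

Consider all letters $Q(q)\,dx$ of weight at most $s'$. Those involving only tape chains form one new alphabet. Let $\mathcal D$ consist of those having a factor from the chain of some $f_i$. The other new alphabets are the sets $\mathcal A\cup\mathcal D$, where $\mathcal A$ is an old alphabet.

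The old state and the integrals $W_i:=\int F_i^2dx$ are coordinates of the new state. In the variables $(x,v,y)$, the new system depends neither on $\varepsilon$ nor on the cascade.

## 4. Minimality of the new curve

**Proposition 4.1.** *If $\varepsilon$ is small, independently of the cascade, then $\Gamma$ has least surplus among the curves steering $o$ to its final state.*

Suppose that a competitor $\sigma=(x,\varepsilon v,\varepsilon y)$ has $\mathcal S(\sigma)<\mathcal S(\Gamma)$. Parametrize it by arclength and extend it to $\mathbb R$ with velocity $e'$. Normalize $v=0$ near $-\infty$. Constants in this section do not depend on $\varepsilon$, on the cascade or on $\sigma$. State variables are evaluated along $\sigma$ unless otherwise stated.

Consider the unit vectors
$$\mathbf t:=(\dot x,\varepsilon\dot v,\varepsilon|\dot y|),\qquad\mathbf n(x):=\kappa^{-1}(1/\varphi,\ \varepsilon\Phi'/\varphi,\ \varepsilon).$$
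Expanding $\frac12|\mathbf t-\mathbf n|^2=1-\langle\mathbf t,\mathbf n\rangle$ gives
$$\kappa\,\mathcal S(\sigma)=\frac\kappa2\int|\mathbf t-\mathbf n|^2dt+\int_0^1(\varphi-1)+\varepsilon^2\mathcal S(y)+\varepsilon^2\int\frac{\Phi'}\varphi\cdot d(v-\Phi(x)).\tag{4.1}$$
For $\Gamma$ the first and last terms vanish, so
$$\kappa\,\mathcal S(\Gamma)=\int_0^1(\varphi-1)+\varepsilon^2\mathcal S(\pi)\le C\varepsilon^2.\tag{4.2}$$
Define
$$Z:=\{t:\dot x(t)<1/2\},\qquad\mu:=\varepsilon^{-1}\big(|Z|+\mathcal S(\Gamma)-\mathcal S(\sigma)\big)>0 .$$
Since $\int|\dot\sigma-e'|^2=2\mathcal S(\sigma)\le C\varepsilon^2$, we have $\mu\le C\varepsilon$. The total backward motion of $x$ is at most $|Z|\le\mu$. Our goal is the contradiction $\mu\le C\varepsilon\mu$.

We first show that
$$\text{the state is bounded by }C,\qquad\int|q|^2dt\le C.\tag{4.3}$$
The velocity $(\dot x,\dot v,\dot y)$ differs from $(1,0,e)/\kappa$ by a function bounded in $L^2$. The integral of the letter $q_j^2\xi$ of Definition 3.1 is the same as for $\Gamma$, hence bounded. By Young's inequality this gives $\|q_j\|_2\le C(1+\|q_j\|_\infty)$. Also $\|q_j\|_\infty^2\le2\|q_j\|_2\|\dot q_j\|_2$.

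So a bound for $\|\dot q_j\|_2$ gives bounds for $\|q_j\|_2$ and $\|q_j\|_\infty$, and then for $\|\dot q_{j+1}\|_2$. The induction starts because $\alpha(e')=0$. Every letter is therefore bounded in $L^1$, and (4.3) follows.

The tape functions satisfy polynomial identities, which correspond to the polynomials
$$\begin{gathered}U_0U_{j+1}-U_1U_j\ \ (0\le j<2N),\qquad U_0^2-\sum_jp_jU_j,\qquad U_0U_1'-U_1U_0'-U_0^2,\\ U_1(U_0U_\nu'-U_\nu U_0')-\nu U_\nu U_0^2,\qquad F_i\Big(F_iU_0-\sum_jc_jU_{N+\mathrm ij\tau}\Big).\end{gathered}\tag{4.4}$$
Let $(q^\circ,z^\circ)$ be the old state, and put $\mathbf W:=1+c_*^{-1}\sum_{i\ge1}W_iD_i$. A *discrepancy of weight $j$* is a coordinate of weight $j\ge1$ of $(q^\circ,\mathbf Wz^\circ)$.

**Lemma 4.2.** *The polynomials (4.4) are $O(\mu^m)$. If $\Delta$ is a discrepancy of weight $j$, then $\int F_0^2\Delta^2dt\le C\mu^{2j+1}$.*

*Proof.* Let $P$ be one of the polynomials (4.4), with $j:=m$, or let $P=F_0\Delta$. Start at a state of $\Gamma$ and follow any curve of small length $L$. By induction along the tape chains, $q_i=u^{(m+1-i)}(x)+O(L^i)$. Consequently $W_i=w_i(x)+O(L^m)$.

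We claim that $P=O(L^j)$. For (4.4) this is now clear. For $F_0\Delta$, if the starting point has $x\in I_{b_n-1}$, then $\Delta=O(L^j)$ by (3.3), since the old state there is $(0,z_n)$. At all other starting points $F_0=O(L^m)$.

Hence every derivative $P_1$ of $P$ of order less than $j$, taken along the vector fields of the system in the variables $(x,v,y)$, vanishes along $\Gamma$. In the case (4.4), every monomial of $P_1$ is a nonempty product of tape variables. For $F_0\Delta$, every monomial contains a variable of the chain of $f_0$, and only one old alphabet occurs. The weight of $P_1^2dx$ is at most $6m+9+2s\le s'$.

By Remark 3.2, $\int P_1^2dx$ is therefore determined by the final state. So it vanishes along $\sigma$ too. Since $1\le2\dot x+3\cdot\mathbf 1_Z$, we get
$$\int P_1^2dt\le3\varepsilon\mu\sup P_1^2.\tag{4.5}$$
Let $\Lambda$ bound the first derivatives of $P_1$ along $\sigma$. The speed of $(x,v,y)$ is at most $1/\varepsilon$, so
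$$\sup|P_1|^3\le3\int P_1^2|\dot P_1|\le C\Lambda\mu\sup P_1^2 .$$
Thus $\sup|P_1|\le C\Lambda\mu$. The derivatives of order $j$ are bounded by (4.3), and descending induction gives $|P|\le C\mu^j$. The integral estimate is then (4.5) with $P_1=P$. ∎

Adding a constant to $x$ changes neither the states nor $\mu$, and (4.1) remains valid.

**Lemma 4.3 (The competitor reproduces the tape).** *After a constant is added to $x$, at all times when $u_0(x)\ge\mu^{s+1}$ we have*
$$|U_\nu-u_\nu(x)|+|F_i-f_i(x)|+|W_i-w_i(x)|\le C\mu^{s+1}.$$

*Proof.* Put $\eta:=\mu^{m/6}$. Then the polynomials (4.4) are $O(\eta^6)$, and $\mu^{s+1}=\eta^{1/15}$. Note that $\mu=o(\eta^{1/N})$.

*Step 1: the variables $U_0,\dots,U_{2N}$.* Let $J$ be a component of $\{|U_0|>\eta\}$, and put $\chi:=U_1/U_0$ on $J$. The first two relations in (4.4) give
$$U_j=\chi^jU_0+O\big(\eta^5(1+|\chi|)^{2N-1}\big),\qquad U_0=p(\chi)+O\big(\eta^4(1+|\chi|)^{2N-1}\big).$$
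As $p$ has degree $2N$ and $U_0$ is bounded, $\chi$ is bounded. The third relation gives $\dot\chi=(1+O(\eta^4))\dot x$. Since the backward motion is small, $\int_J|\dot x|\le C$. So, for a constant $x_J$,
$$\chi=x-x_J+O(\eta^4),\qquad U_j=(x-x_J)^jp(x-x_J)+O(\eta^4)\quad\text{on }J .$$

In particular, $p(x-x_J)\ge\eta/2$ on $J$. At each end of $J$, the number $x-x_J$ is within $C\eta^{1/N}$ of $0$ or of $1$. If it is near the same point at both ends, the bound on backward motion keeps it near that point, and $|U_0|\le C\eta$ on $J$. Otherwise it passes from near $0$ to near $1$ inside $(0,1)$, and we call $J$ a *crossing*.

Each crossing contributes $\int_0^1p^3+O(\eta)$ to $\int U_0^3dx$. By (4.3), all other times together contribute $O(\eta)$. The total is determined by the final state and equals $\int_0^1p^3$. Hence there is exactly one crossing $J$. We normalize $x_J=0$. Outside $J$ we then have $|U_0|+u_0(x)\le C\eta$.

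Let $V$ be any of $U_\nu,F_i,W_i$, and let $\bar V$ be the corresponding function $u_\nu,f_i,w_i$. The integral $\int VU_0^3dx$ is also determined by the final state. Replacing $U_0$ by $u_0(x)$ in it, we obtain
$$\int\big(V-\bar V(x)\big)\,u_0(x)^3\,dx=O(\eta).\tag{4.6}$$

*Step 2: the exponents $\nu=N+\mathrm ij\tau$.* On $J$ put $\zeta:=U_\nu/U_0=O(\eta^{-1})$. The fourth relation gives
$$\dot\zeta=\big(\nu\zeta+O(\eta^3)\big)\dot x/\chi .$$
Since $x^N\ge\eta/2$ and $\chi=x+O(\eta^4)$, the derivative of $x^{-\nu}\zeta$ is $O(\eta^2x^{-2}|\dot x|)=O(\eta|\dot x|)$. Thus $U_\nu=c\,u_\nu(x)+O(\eta)$ on $J$, where $c$ is the value of $x^{-\nu}\zeta$ at a time when $x=1/2$. Now
$$\int_0^1u_\nu u_0^3=\frac{(4N)!}{(4N+\nu+1)\cdots(8N+\nu+1)}\ne0,$$
so (4.6) gives $c=1+O(\eta)$.

*Step 3: the digits.* In this step we consider only times when $u_0(x)\ge\eta^{1/3}$. These lie in $J$. By the last relation,
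$$|F_i|\,|F_i-\psi(x)|\le C\eta^{2/3},$$
so one of the two factors is $O(\eta^{1/3})$.

For a large constant $C_1$, consider the interval $\{x\in I_a:\psi\ge C_1\eta^{1/3}\}$. Between its first and last visits to this interval, $x$ stays within $\mu$ of it. Since $\psi^{1/N}$ is Lipschitz, $\psi(x)\ge C_1\eta^{1/3}/2$ throughout that time. By continuity, the same factor is then small throughout. At the other times with $x\in I_a$, both factors are $O(\eta^{1/3})$. Hence there are digits $\omega_a'\in\{0,1\}$ such that
$$F_i=\omega_a'\psi(x)+O(\eta^{1/3})\qquad\text{when }x\in I_a .$$

By (4.6), $\sum_a(\omega_a'-\omega_{i,a})\varrho_a=O(\eta^{1/3})$. Recall that $\omega_{i,a}=0$ for $a<A-1$. If $a$ is the first index at which the digits differ, (3.4) gives $\varrho_a\le C\eta^{1/3}$. On $[0,\lambda^{-a}]$ we then have
$$\psi\le\lambda^{-aN}\le C\varrho_a^{1/5}\le C\eta^{1/15}.$$
In all cases, $F_i=f_i(x)+O(\eta^{1/15})$.

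*Step 4: the variables $W_i$.* Between the first and last times when $u_0(x)\ge\eta^{1/15}$, we have $u_0(x)\ge\eta^{1/3}$. By Step 3, $W_i-w_i(x)$ is constant there up to $O(\eta^{1/15})$. By (4.6), the constant is $O(\eta^{1/15})$. ∎

**Lemma 4.4.** *We have $\mathcal S(y)\ge\mathcal S(\pi)-C\mu$.*

*Proof.* Let $n_*$ be the number of blocks with $R_n\ge\mu$. The other blocks contribute at most $C\mu$ to $\mathcal S(\pi)$. Since $\mathcal S(y)\ge0$, we may assume $n_*\ge1$.

Fix $n\le n_*$, and let $I'$ be the part of $I_{b_n-1}$ where $|\sin(\tau\log x)|\ge1/2$. On $I'$ we have $\psi\ge cR_n^{1/2}\ge c\mu^{1/2}$. So Lemma 4.3 applies when $x\in I'$, and
$$\int_{\{x\in I'\}}F_0^2dt\ge\frac14\int_{I'}\psi^2\ge cR_n .$$
Sum the integral estimates of Lemma 4.2 with weights $\mu^{-2j}$. This yields a time $t_n$, with $x(t_n)\in I'$, at which every discrepancy of weight $j$ is at most $C\mu^j(\mu/R_n)^{1/2}$.

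By Lemma 4.3 and (3.3), $\mathbf W(t_n)=z_n^{-1}+O(\mu^{s+1})$. So the same bounds hold for the coordinates of $(q^\circ,z_n^{-1}z^\circ)$ at time $t_n$. This state is reachable from $o$, by Remark 3.2. By Lemma 3.3, the old state at time $t_n$ is joined to $(0,z_n)$ by a curve of length
$$d_n\le C\mu\,(\mu/R_n)^{1/(2s)}.$$
At $t_{n_*+1}:=-\infty$ the old state is $o$. An initial piece of $\pi$, of length $d_{n_*+1}\le2\mu$, joins it to $(0,z_{n_*+1})$. Altogether $\sum d_n\le C\mu$.

For $n<n_*$ we have $x(t_n)-x(t_{n+1})\ge c\mu^{1/(2N+1)}>\mu$, so $t_{n+1}<t_n$. Attach the joining curves to $y|_{[t_{n+1},t_n]}$. The result steers $(0,z_{n+1})$ to $(0,z_n)$, and hence steers $o$ to $(0,g_n)$. Since $\gamma_{B_n}$ is a detour,
$$\mathcal S(y|_{[t_{n+1},t_n]})\ge R_n\,\mathcal S(\gamma_{B_n})-2d_n-2d_{n+1}.$$
Summing over $n\le n_*$ proves the lemma. ∎

*Proof of Proposition 4.1.* Let $E_j$ be the vector of the differences $q_j-u^{(m+1-j)}(x)$ over all tape chains. Then $E_1=v-\Phi(x)$ and $dE_{j+1}=E_j\,dx$. Integrating by parts $m+1$ times gives
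$$\int\frac{\Phi'}\varphi\cdot dE_1=\pm\int\Big(\frac{\Phi'}\varphi\Big)^{(m+1)}\cdot E_{m+1}\,dx .$$
By (3.2) and $N\ge4m+4$, the derivative on the right is $O(u_0^{1/2})$. Use Lemma 4.3 where $u_0\ge\mu^{s+1}$, and (4.3) elsewhere. The integral is then $O(\mu^{(s+1)/2})=O(\mu)$.

For small $\varepsilon$, we have $|\mathbf t-\mathbf n|\ge1/4$ on $Z$. Subtracting (4.1) from (4.2) and using Lemma 4.4, we get
$$\frac{\varepsilon\mu}{32}\le\mathcal S(\Gamma)-\mathcal S(\sigma)+\frac12\int|\mathbf t-\mathbf n|^2\le C\varepsilon^2\mu .$$
This is impossible when $\varepsilon$ is small. ∎

## 5. Proof of the main results

*Proof of Theorem 1.2.* Take $s$ as in Lemma 2.2. Give the Lie algebra of $\mathbb F_s$ a Euclidean norm as in Lemma 2.3, and let $K$ be the resulting constant. Suppose that $B_\varepsilon(\gamma;t)$ contains a ladder $n_0>n_1>\dots$ of length $(K+2)j$, with $j$ large. Set
$$T_i:=2^{\,n_0-n_{(i+1)j}},\qquad0\le i\le K .$$
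Then $T_0\ge2^j$ and $T_{i+1}\ge T_i^{2^j}$. The rescaled control $\tilde h:=h(t+2^{-n_0}\,\cdot)$ has oscillation at least $\varepsilon$ on each $[-T_i,T_i]$, so
$$\Big|\int_{-T_i}^{T_i}\tilde h\Big|\le(2-\varepsilon^2)T_i.\tag{5.1}$$

Let $g\in\mathbb F_s$ be the end-point of $\tilde h|_{[-T_K,T_K]}$. The last $j$ terms of the ladder show that $n':=n_{(K+1)j}$ satisfies $n_0-n'\le2^{-j}n_0$. Hence $n'$ is large and $n'(1+1/s)\ge n_0$. After dilation, Lemma 2.2 gives $\|g\|\ge2T_K-C$.

Write $g$ as the product of the increments over unit intervals, which have norm at most $C\le T_0$. Lemma 2.3 provides an index $i$ and a factor $X$. By the triangle inequality,
$$2T_K-C\le2T_K-2T_i+\|X\|+CT_{i-1}.\tag{5.2}$$

Let $X^1$ be the horizontal component of $X$. Projecting the modified product to the first layer and using (5.1), we find
$$\|X^1\|\le(2-\varepsilon^2)T_i+CT_{i-1}.$$
The components of $\delta_{1/T_i}X$ in the higher layers are $O(T_{i-1}/T_i)$, because $|X|\le2T_{i-1}T_i$. So (2.1) gives
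$$\|X\|\le\|X^1\|+CT_i\,(T_{i-1}/T_i)^{1/s}.$$
Together with (5.2), this yields
$$\varepsilon^2\le C\,(T_{i-1}/T_i)^{1/s}\le C\,2^{-j/s},$$
which bounds $j$. In a Carnot group, all constants depend only on $r$ and $s$. ∎

*Proof of Proposition 3.7.* Fix $\varepsilon$ as in Proposition 4.1. For each cascade, let $\hat\gamma$ be the arclength parametrization of $\Gamma/4$, with time $\kappa\ell(x)/4$. We transport the system by the same linear map. Then $\hat\gamma$ is a detour. Put $\hat B:=\{0\}\cup\bigcup_n(b_n+B_n)$.

*Step 1: oscillation.* The velocity of $\hat\gamma$ is $\kappa^{-1}(1/\varphi,\varepsilon\Phi'/\varphi,\varepsilon\dot\pi)$. Estimate (ii) for $\hat B$ follows by summing the old estimates over the blocks. The tape accounts for the term $b=0$, since $|\Phi'|\le Cx\,\mathbf 1_{[0,1]}$.

Let $a\in b_n+B_n$. By the old estimate (i), $\pi$ has oscillation at least $c$ on $[R_n^2,R_n^2+2^{-a}]\subseteq[0,2^{1-a}]$. In the time of $\hat\gamma$, this is a subinterval of $[0,2^{-a}]$ of length at least $2^{-a}/4$. This proves (i) for $a$.

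Estimate (i) also holds, uniformly, for each of the finitely many $a<A$. Indeed, a planar projection of $\hat\gamma|_{[0,2^{-a}]}$ contains a fixed non-straight arc, namely a piece of the rescaled graph of $\varepsilon u_0^{(m)}$.

*Step 2: the records are dyadic.* Let the cascade be finite, and fix a truncation weight. It suffices to treat each alphabet separately.

On $I_a$, each tape variable is a linear combination of powers $x^\nu$ with $\nu\in\mathbb N+\mathrm i\tau\mathbb Z$. The combination depends only on the digits $(\omega_{i,a})_i$, for which there are finitely many possibilities. Substitute $x=\lambda^{-a}x'$. Since $\lambda^{\mathrm i\tau}=-1$, every iterated integral of tape letters over $I_a$ becomes a sum of boundedly many terms $\pm\lambda^{-aj}c$. Here $1\le j\le C$, and $c$ belongs to a fixed finite set.

Moreover, $\lambda^{-aj}$ is one of $2N+1$ fixed numbers times a power of $2$ lying in $[2^{-Ca},2\lambda^{-a}]$. The same description holds over $[0,\lambda^{-a}]$ if all digits of index at least $a$ vanish. This is so for some $a\le C(1+\max\hat B)$. Remark 3.6 now gives the required form for the tape alphabet. Bounded coefficients are brought into $[0,1]$ by multiplying the $C_i$ by a fixed power of $2$.

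Consider next an alphabet $\mathcal A\cup\mathcal D$. The letters of $\mathcal A$ vanish outside the blocks. Those of $\mathcal D$ vanish outside the intervals $I_a$ carrying a nonzero digit, and on these intervals the old chain variables vanish by (3.5). So the record is a finite product of records over such intervals and of rescaled old records. By the old property (iii), the latter have coefficients in $2^{-Cb_n}\mathbb Z\cap[0,R_n]$. Remark 3.6 applies again.

*Step 3: general sets.* Let $B\ni0$ have order at most $k$. Choose an integer $L$ with $(3/2)^{L-1}\ge A$. Split $B\cap[A,\infty)$ into its intersections with the intervals $[(3/2)^j,(3/2)^{j+1})$, and group the nonempty ones according to $j$ modulo $L$. Write each of them as $b+B'$ with $\min B'=0$. By Lemma 2.1, each group is a cascade.

Let $\hat\gamma^1,\dots,\hat\gamma^L$ be the corresponding detours, and put
$$\gamma_B:=L^{-1/2}(\hat\gamma^1,\dots,\hat\gamma^L).$$
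Use the direction $L^{-1/2}(e',\dots,e')$ and one copy of the system for each component. For any curve $\sigma=L^{-1/2}(\sigma^1,\dots,\sigma^L)$, the Cauchy–Schwarz inequality gives
$$\mathcal S(\sigma)\ge\frac1L\sum_j\mathcal S(\sigma^j),$$
with equality for $\gamma_B$. So $\gamma_B$ is a detour. Properties (i)–(iii) follow from Steps 1 and 2. ∎

*Proof of Theorem 1.3.* Apply Proposition 3.7 to $B-\min B$, dilate the detour by $2^{-\min B}$, and lift it to the free Carnot group. The lift is minimizing by the observation after Definition 3.4. The lower bound follows from (i). By (ii),
$$\operatorname{Osc}(\gamma;[-2^{-a},2^{-a}])^2\le C\sum_{b\in B}2^{-|a-b|}\le C\,2^{-\operatorname{dist}(a,B)}.\qquad∎$$

*Proof of Corollary 1.4.* The bound in (1) follows from Theorem 1.2 and Lemma 2.1.

To see that no exponent is universal, let $B$ be the set of integers with at most $D$ nonzero binary digits. It has at least $c(\log n)^D$ elements up to $n$. Let $n'<n_0$ lie in $B$, and let $2^j$ be the highest digit in which they differ. This is a digit of $n_0$, and $2^{j-D}\le n_0-n'<2^{j+1}$. Hence $B$ has order at most $D(D+1)$, and Theorem 1.3 applies.

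For (2), let $E_j$ be the set of integers within distance $j$ of $B_{1/j}(\gamma;t)$. These sets have density zero. A diagonal argument gives a set $E$ of density zero containing all but finitely many elements of each $E_j$. As $a\to\infty$ outside $E$, the oscillation of $h(t+2^{-a}\,\cdot)$ tends to zero on every compact interval. Every such sequence of controls therefore has a subsequence converging in $L^2_{loc}$ to a constant unit vector, and the corresponding blow-up is a horizontal line. ∎
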